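\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\title{Level Set Theorems in Hamilton-Jacobi Reachability Beyond Convex Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Hamilton-Jacobi Reachability, a level set theorem identifies the states from which the disturbance wins with the non-strict zero sub-level set of a value function.
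Hirsch et al.\ recently proved such a theorem for all bounded continuous payoffs on paths, assuming that the velocity sets available to the disturbance are convex.
We replace convexity by a weaker condition: for each state and control action, the Hamiltonian must dominate a positively homogeneous function whose supergradients all lie in the corresponding velocity set.
Under the standard regularity assumptions, this condition is necessary for the theorem to hold for all such payoffs.
It is sufficient when the dominated functions can be chosen Borel measurable and lower semi-continuous in the state.
For dynamics $f_0(x)+M(x)\varphi(a,b)$ with $M$ injective at some state, it is both necessary and sufficient.
For general dynamics, it is equivalent to a level set theorem with an arbitrarily small input margin, and an example shows that this margin cannot be removed.
\end{abstract}

\section{Introduction}

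Hamilton-Jacobi Reachability (HJR) decides whether a controller can complete a task against a worst-case disturbance by computing the value of a differential game and reading off its sign \cite{MBT,FCTS}.
A non-zero value determines the winner directly.
When the value is zero, the disturbance can come arbitrarily close to winning, and a level set theorem is needed to conclude that it actually wins.

Hirsch, McEneaney, Fisac, Tomlin, and Herbert \cite{HMFTH} showed that this conclusion can be false.
They proved that it is true, for every bounded continuous payoff on paths, if the set of velocities open to the disturbance is convex for each state and control action.
Their proof rests on Varaiya's compactness argument \cite{Varaiya}, and convexity likewise underlies the earlier treatment of target problems in \cite{Cardaliaguet}.
The subsequent work \cite[Lemma 2]{HSLH} does not assume convexity, but draws a conclusion only where the value is non-zero.
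This leaves the question of which systems actually obey the level set theorem.

We address this question through a finite-dimensional object that we call a certificate.
It is a positively homogeneous function of the costate that lies below the Hamiltonian and has all its supergradients in a given velocity set.
We prove that
1) the level set theorem holds whenever certificates exist and can be chosen Borel measurable and lower semi-continuous in the state, which includes the convex case;
2) if a certificate is missing at even one state and control action, the theorem fails for some Lipschitz payoff on paths; and
3) these two conditions coincide for systems $f_0(x)+M(x)\varphi(a,b)$ with $M$ injective at some state, where $\varphi$ is any continuous function of the inputs.
For general nonlinear systems, the existence of certificates characterizes a version of the theorem with an input margin.
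We do not obtain an equivalence without margin in that generality, and we show that no test applied to one frozen state at a time could give one.

The criterion is sensitive to the shape of a non-convex set.
We exhibit a planar game in which one velocity set is an astroid and the level set theorem holds, although no convex subsystem has the same Hamiltonian.
Replacing the astroid by a circle preserves the Hamiltonian and destroys the theorem.

Several of our tools are borrowed.
Stable sets of paths and extremal shift are due to Krasovskii and Subbotin \cite{KS}, and the description of stability through the Hamiltonian follows \cite{Subbotin}.
The Baire category method for non-convex differential inclusions goes back to Cellina \cite{Cellina} and De Blasi and Pianigiani \cite{DBP}, and we use continuity points of the derivative as Kirchheim does \cite{Kirchheim}.
We also use Blackwell's approachability argument \cite{Blackwell}, Zinkevich's regret bound \cite{Zinkevich}, and a transfinite construction of non-anticipative maps in the spirit of \cite{CP}.
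Viscosity solutions of gradient inclusions were studied, for boundary value problems, in \cite{CDGG}.
To our knowledge, the link between such inclusions in the costate variable and exact winning strategies is new.
So are the two arguments that establish it: a category argument on a minimal stable set, and a construction of payoffs across infinitely many scales.

\section{Setup}

The state evolves according to
\begin{equation}\label{eq:dyn}
\dot\bx(s)=f(\bx(s),\ba(s),\bb(s)),\qquad s\in[t,0],
\end{equation}
where $t<0$ and $f:\R^n\times\cA\times\cB\to\R^n$.
The controller chooses $\ba$ and the disturbance chooses $\bb$.
We write $C([t,0])$ for the continuous paths in $\R^n$ with the uniform norm, $\ball$ for the closed Euclidean unit ball, $\mu$ for Lebesgue measure, and $r^+=\max\{r,0\}$.
The following three assumptions, taken from \cite{HMFTH}, are in force throughout.

\begin{assumption}\label{as:1}
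$\cA$ and $\cB$ are non-empty compact subsets of Euclidean spaces, and $f$ is continuous.
\end{assumption}

\begin{assumption}\label{as:2}
The ratio $|f(x,a,b)|/(1+|x|)$ is bounded.
\end{assumption}

\begin{assumption}\label{as:3}
On each bounded subset of $\R^n$, $f$ is Lipschitz in $x$, uniformly in $(a,b)$.
\end{assumption}

The \emph{velocity sets} and the \emph{Hamiltonian} are
\[
V(x,a):=f(x,a,\cB),\qquad H(x,p):=\max_{a\in\cA}\min_{u\in V(x,a)}p\cdot u .
\]
Assumption 4 of \cite{HMFTH} requires every $V(x,a)$ to be convex. We do not impose it.

\subsection{Signals, strategies, and trajectories}

Let $\mathfrak A(t)$ and $\mathfrak B(t)$ be the sets of measurable signals on $[t,0]$ with values in $\cA$ and $\cB$.
A pair of signals and an initial state $x$ determine a unique Carath\'eodory solution $\bx_{x,t}^{\ba,\bb}$ of \eqref{eq:dyn}.
For fixed $x$ and $t$, these solutions are uniformly bounded and share a Lipschitz constant.

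A map $\gamma:\mathfrak A(t)\to\mathfrak B(t)$ is a \emph{non-anticipative strategy} if, for every $s$, signals that agree a.e.\ on $[t,s]$ have images that agree a.e.\ on $[t,s]$.
The set of these strategies is $\Gamma(t)$.

We use Filippov's lemma in the following form \cite[Lemma 1]{HMFTH}.
If $\bw$ is absolutely continuous and $\dot\bw\in V(\bw,\ba)$ a.e.\ on an interval, then $\dot\bw=f(\bw,\ba,\bb)$ a.e.\ there for some measurable $\bb$.

\subsection{Description of the game}

Given a payoff $J:C([t,0])\to[-\infty,\infty]$, the disturbance wins if the trajectory lies in the failure set $\{J\le0\}$.
The value and the unsafe set are
\begin{align}
v(x,t)&:=\inf_{\gamma\in\Gamma(t)}\sup_{\ba\in\mathfrak A(t)}J\big[\bx_{x,t}^{\ba,\gamma[\ba]}\big],\label{eq:value}\\
\mathcal G(t)&:=\big\{x\mid\exists\gamma\in\Gamma(t)\ \forall\ba\in\mathfrak A(t),\ J\big[\bx_{x,t}^{\ba,\gamma[\ba]}\big]\le0\big\}.\nonumber
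\end{align}
The safe set $\mathcal L(t)$ is the complement of $\mathcal G(t)$.

\begin{definition}[Level set property]
The system has the \emph{level set property} if
\begin{equation}\label{eq:lst}
\begin{aligned}
\mathcal L(t)&=\{x\mid v(x,t)>0\},\\
\mathcal G(t)&=\{x\mid v(x,t)\le0\}
\end{aligned}
\end{equation}
for every $t<0$ and every bounded continuous $J$.
\end{definition}

In these terms, Theorem 1 of \cite{HMFTH} says that systems with convex velocity sets have the level set property.

We also need two perturbed systems.
For $\delta>0$, both have right-hand side $f(x,a,b)+\delta e$ with an extra input $e\in\ball$.
In $f^{+\delta}$ this input belongs to the controller, and in $f^{-\delta}$ it belongs to the disturbance.
Both satisfy Assumptions \ref{as:1}--\ref{as:3}.
Let $v^{+\delta}$ be the value for $f^{+\delta}$, and let $\mathcal G^{-\delta}(t)$ be the unsafe set for $f^{-\delta}$.
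Taking $e=0$ shows that $v\le v^{+\delta}$ and $\mathcal G(t)\subseteq\mathcal G^{-\delta}(t)$.

\subsection{Certificates}

For a continuous $\Phi:\R^m\to\R$, the set $D^+\Phi(p)$ of supergradients at $p$ consists of all $z$ such that
\[
\Phi(p+q)\le\Phi(p)+q\cdot z+o(|q|)\quad\text{as }q\to0.
\]

\begin{definition}[Certificate]
Let $V\subset\R^m$ be non-empty and compact, and let $h:\R^m\to\R$.
A continuous $\Phi:\R^m\to\R$ is \emph{subordinate} to $V$ if $D^+\Phi(p)\subseteq V$ for every $p$, including $p=0$.
It is a \emph{certificate} for $(V,h)$ if, in addition, $\Phi\le h$ and $\Phi(\alpha p)=\alpha\Phi(p)$ for all $\alpha\ge0$ and all $p$.
\end{definition}

We consider a pointwise condition and a lower semi-continuous one.
\begin{itemize}
\item[(P)] For every $x$ and $a$, the pair $(V(x,a),H(x,\cdot))$ has a certificate.
\item[(L)] There is a Borel function $\Phi(x,a,p)$, lower semi-continuous in $x$, such that each $\Phi(x,a,\cdot)$ is a certificate for $(V(x,a),H(x,\cdot))$.
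\end{itemize}

\begin{remark}\label{rem:convex}
Convex velocity sets satisfy (L), with $\Phi(x,a,p)=\min_{u\in V(x,a)}p\cdot u$.
Indeed, this function is continuous and at most $H$.
It is concave in $p$, with supergradients in $\co V(x,a)$.
At the other extreme, the linear function $p\mapsto p\cdot u$ is a certificate for $(V,h)$ whenever $u\in V$ and $p\cdot u\le h(p)$ for all $p$.
\end{remark}

\section{Level Set Theorems}

Our main theorem shows that (L) implies the level set property, which in turn implies (P).

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold, and let $t<0$.
\begin{itemize}
\item[(i)] Suppose (L) holds. For every lower semi-continuous $J:C([t,0])\to[-\infty,\infty]$ and every $x$, the infimum in \eqref{eq:value} is attained. Consequently \eqref{eq:lst} holds.
\item[(ii)] Suppose $(V(x_0,a_0),H(x_0,\cdot))$ has no certificate for some $x_0$ and $a_0$. Then there are $\delta>0$ and a $1$-Lipschitz $J:C([t,0])\to[0,1]$ such that
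\[
v(x_0,t)=v^{+\delta}(x_0,t)=0,
\]
while $J>0$ on every trajectory of $f^{-\delta}$, and hence of $f$, that starts at $x_0$ under the constant control $a_0$. In particular, \eqref{eq:lst} fails.
\end{itemize}
\end{theorem}

The two halves combine into exact criteria in two settings.

\begin{theorem}\label{thm:exact}
Let Assumptions \ref{as:1}--\ref{as:3} hold.
\begin{itemize}
\item[(i)] Suppose that
\[
f(x,a,b)=f_0(x)+M(x)\varphi(a,b),
\]
where $f_0$, $M:\R^n\to\R^{n\times m}$, and $\varphi:\cA\times\cB\to\R^m$ are continuous, and $M(x_0)$ is injective for some $x_0$.
Put $h(\lambda)=\max_a\min_b\lambda\cdot\varphi(a,b)$.
The system has the level set property if and only if $(\varphi(a,\cB),h)$ has a certificate for every $a\in\cA$. In that case (L) holds.
\item[(ii)] For arbitrary $f$, condition (P) holds if and only if
\begin{equation}\label{eq:margin}
\{x\mid v^{+\delta}(x,t)\le0\}\subseteq\mathcal G^{-\delta}(t)
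\end{equation}
for all $\delta>0$, all $t<0$, and all bounded continuous $J$.
\end{itemize}
\end{theorem}

\begin{remark}
The payoff in Theorem \ref{thm:main}(ii) depends on the path and need not be of reach or avoid type.
Necessity therefore concerns the level set theorem for general payoffs, as formulated in \cite{HMFTH}, and a particular task may satisfy \eqref{eq:lst} when (P) fails.
As in \cite{HMFTH}, the optimal strategy is obtained using the axiom of choice, and the failure set must be closed.
\end{remark}

\subsection{Interpretation in obstacle avoidance and goal reaching}

Let $\psi:\R^n\to\R$ be continuous, and suppose (L) holds.
Take first $J[\bx]=\min_s\psi(\bx(s))$.
Then $v(x,t)\le0$ exactly when some strategy forces every trajectory to meet the closed obstacle $\{\psi\le0\}$.
Take instead $J[\bx]=\max_s\psi(\bx(s))$.
Then $v(x,t)\le0$ exactly when some strategy keeps every trajectory out of the open target $\{\psi>0\}$.

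\subsection{Interpretation for two classes of systems}

Theorems \ref{thm:main} and \ref{thm:exact} also identify cases in which some form of convexity is unavoidable.

\begin{corollary}\label{cor}
Let Assumptions \ref{as:1}--\ref{as:3} hold.
\begin{itemize}
\item[(i)] Let $f=f_0(x)+M_1(x)a+M_2(x)b$ with continuous coefficients, and let the matrix $[M_1\ M_2]$ be injective at some state. The level set property holds if and only if $\cB$ is convex.
\item[(ii)] If $\cB$ is finite and the level set property holds, then $H(x,\cdot)$ is convex for every $x$.
\end{itemize}
\end{corollary}

\section{Examples without Convexity}

The first two examples show that the level set property extends beyond convex systems.
The third shows that (P) alone is not sufficient in general.
We use Lemma \ref{lem:decrease} from the next section.

\subsection{A sharp threshold}

Let $f(x,a,b)=a+b$ on $\R^n$, with $\cA=R\ball$ and $\cB$ the unit sphere, so that $H(p)=(R-1)|p|$.
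The first counterexample of \cite{HMFTH} is the case $n=R=1$ with a clock appended.
We claim that the level set property holds if and only if $R\ge2$.

If $R\ge2$, then $a+\cB$ contains a point $u$ with $|u|=\big||a|-1\big|\le R-1$.
Thus $p\mapsto p\cdot u$ is a certificate, and Theorem \ref{thm:exact}(i) applies.
Conversely, let $\Phi$ be a certificate for $a=0$.
Inequality \eqref{eq:decrease} with $p=z=0$ and $\beta=1$ gives $\max_{\ball}\Phi\ge1$.
Since $\Phi\le H$, this forces $R\ge2$.

\subsection{An astroid and a circle}

Let $n=2$ and $\cA=\{-1,0,1\}$, let $\cB$ be the unit circle, and set
\begin{align*}
f(x,\pm1,b)&=\pm(1,1)+\tfrac14b_1(1,-1),\\
f(x,0,b)&=(b_1^3,b_2^3).
\end{align*}
The sets $V(x,\pm1)$ are segments, and $V(x,0)$ is an astroid.
With $\xi=|p_1+p_2|$ and $\zeta=|p_1-p_2|$, the Hamiltonian is $H(p)=\xi-\zeta/4$.

Define $\Phi(p)=p_1p_2/|p|$ and $\Phi(0)=0$.
For $p\ne0$, the gradient $(p_2^3,p_1^3)/|p|^3$ lies on the astroid.
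There is no supergradient at $0$, because $\Phi$ is positive at both $\pm(1,1)$.
Moreover,
\[
\Phi(p)=\kappa(\xi-\zeta),\qquad\kappa=\frac{\xi+\zeta}{4|p|}\in\big[\tfrac14,\tfrac12\big],
\]
so $\Phi\le H$.
Thus $\Phi$ is a certificate for $a=0$.
The segments are covered by Remark \ref{rem:convex}, so the level set property holds.

This cannot be obtained by applying \cite{HMFTH} to convex subsets of the velocity sets with the same Hamiltonian.
A non-empty convex subset of the astroid is a single point $u$.
The restricted Hamiltonian would then dominate $p\cdot u$, whereas $H$ is negative at both $\pm(1,-1)$.

Now change $f(x,0,b)$ to $b$.
The Hamiltonian, and hence the Hamilton-Jacobi equation, is unchanged.
Suppose $\Phi$ is a certificate for the circle.
By Lemma \ref{lem:decrease}, $\Phi$ is $1$-Lipschitz and $\Phi(e)=1$ for some unit vector $e$.
Letting $N\to\infty$ in $\Phi(p)\ge N-|Ne-p|$ gives $H(p)\ge p\cdot e$ for all $p$, which we have just seen is impossible.
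The level set property therefore fails for the circle.

\subsection{Frozen states do not suffice}

Let $n=1$, $\cA=\{-1,0,1\}$, and $\cB=\{-1,1\}$, with
\begin{gather*}
f(x,0,b)=b,\qquad f(x,1,b)=1-x^+,\\
f(x,-1,b)=-1+(-x)^+ .
\end{gather*}
For $a=\pm1$ the velocity sets are singletons.
For $a=0$, a certificate is $-p$ when $x\ge0$ and $p$ when $x\le0$.
So (P) holds, and by Theorem \ref{thm:main}(i) every frozen system $\dot\bx=f(x_0,\ba,\bb)$ has the level set property.

The system itself does not.
Let $W$ be the closed set of paths with $\bx(t)=0$ for which $e^s(1-|\bx(s)|)$ is non-decreasing, and put $J=\min\{1,\dist(\cdot,W)\}$.

For any $\ba$, let $\by$ be the solution from $0$ obtained by formally setting $b=0$.
It stays in $(-1,1)$ and satisfies $\frac{d}{ds}|\by|\le1-|\by|$ a.e., so $\by\in W$.
Let $m(s)=\mu\{r\in[t,s]\mid\ba(r)=0\}$, and use the non-anticipative reply $\bb(s)=(-1)^{\lfloor Nm(s)\rfloor}$.
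The integral of $\bb$ over $\{r\in[t,s]\mid\ba(r)=0\}$ is at most $1/N$ in absolute value.
By Gr\"onwall's inequality the trajectory is within $e^{|t|}/N$ of $\by$.
Hence $v(0,t)=0$.

Now let $\ba\equiv0$, and suppose that a trajectory $\bx$ lies in $W$.
At almost every time with $\bx\ne0$, the derivative of $|\bx|$ is $\pm1$ and is at most $1-|\bx|$, so it equals $-1$.
Thus $|\bx|$ is non-increasing and $\bx\equiv0$, contradicting $|\dot\bx|=1$.
So $0\notin\mathcal G(t)$.

It follows that the margin in Theorem \ref{thm:exact}(ii) cannot be removed.
It also follows that no condition of the form ``every frozen system belongs to a given class'' characterizes the level set property.

\section{Proofs of the Main Theorems}

\subsection{Properties of certificates}

The first lemma is a form of the decrease principle of nonsmooth analysis \cite{CLSW}. We include its proof.

\begin{lemma}\label{lem:decrease}
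Let $V$ be non-empty and compact.
A continuous $\Phi$ is subordinate to $V$ if and only if
\begin{equation}\label{eq:decrease}
\max_{|q|\le\beta}\big[\Phi(p+q)-q\cdot z\big]\ge\Phi(p)+\beta\dist(z,V)
\end{equation}
for all $p$, $z$, and $\beta\ge0$.
In that case, $\Phi$ is Lipschitz with constant $\max_{u\in V}|u|$.
\end{lemma}

\begin{proof}
If \eqref{eq:decrease} holds and $z\in D^+\Phi(p)$, then $\beta\dist(z,V)\le o(\beta)$ as $\beta\to0$, so $z\in V$.

Conversely, let $\Phi$ be subordinate to $V$.
We may assume $\beta>0$ and $z\notin V$.
Take $0<d<\dist(z,V)$ and $\eta>0$, and maximize
\[
\Phi(p+q)-q\cdot z-d\sqrt{|q|^2+\eta^2}
\]
over $|q|\le\beta$.
An interior maximum would give a supergradient of $\Phi$ within distance $d$ of $z$, which is impossible.
So a maximizer has $|q|=\beta$, and comparison with $q=0$ gives $\Phi(p+q)-q\cdot z\ge\Phi(p)+d(\beta-\eta)$.
Let $\eta\to0$ and $d\to\dist(z,V)$.

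Finally, let $\Lambda=\max_V|u|$ and $|e|=1$.
Applying \eqref{eq:decrease} with $z=-Ne$ gives $q_N$ with $|q_N|\le\beta$ and
\[
\Phi(p+q_N)\ge\Phi(p)-\beta\Lambda+N(\beta-q_N\cdot e).
\]
The left side is bounded as $N\to\infty$, so $q_N\to\beta e$.
Hence $\Phi(p+\beta e)\ge\Phi(p)-\beta\Lambda$.
\end{proof}

\begin{lemma}\label{lem:ops}
\begin{itemize}
\item[(i)] The supremum of a non-empty family of certificates for $(V,h)$ is a certificate for $(V,h)$.
\item[(ii)] Let $\Phi_k$ be certificates for $(V_k,h_k)$, where $V_k\to V$ in Hausdorff distance and $h_k\to h$ pointwise. Then a subsequence converges locally uniformly to a certificate for $(V,h)$.
\item[(iii)] If $\Phi$ is subordinate to $V$, then for any matrix $M$ and vectors $c,\lambda_0$ of compatible sizes, $\Psi(p)=p\cdot c+\Phi(\lambda_0+M^\top p)$ is subordinate to $c+MV$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i) and (ii), the functions vanish at $0$ and have a common Lipschitz constant.
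Inequality \eqref{eq:decrease} passes to suprema and to locally uniform limits.
Both claims follow, the second by the Arzel\`a-Ascoli theorem.

For (iii), we may take $c=0$ and $\lambda_0=0$.
Let $z\in D^+\Psi(p_0)$ and $\eta>0$.
On some closed ball $Q$ centered at $p_0$, the function $\Psi(p)-z\cdot p-\eta|p-p_0|$ has its unique maximum at $p_0$.
Let $(\lambda_N,p_N)$ maximize
\[
\Phi(\lambda)-N|\lambda-M^\top p|^2-z\cdot p-\eta|p-p_0|
\]
over all $\lambda$ and all $p\in Q$.
If $\Phi$ is $\Lambda$-Lipschitz, the first two terms sum to at most $\Psi(p)+\Lambda^2/(4N)$.
Hence $p_N\to p_0$.
Maximality in $\lambda$ gives
\[
u_N:=2N(\lambda_N-M^\top p_N)\in D^+\Phi(\lambda_N)\subseteq V.
\]
Once $p_N$ is interior to $Q$, maximality in $p$ gives $|Mu_N-z|\le\eta$.
Since $\eta$ is arbitrary and $MV$ is closed, $z\in MV$.
\end{proof}

\subsection{Sufficiency}

Without convexity, the limit of a minimizing sequence of strategies need not be a strategy.
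We keep only the set of limiting paths, and we show that it contains enough true trajectories to build a new strategy.

\begin{definition}[Stable set]
Let $g(r,y,p)$ be Borel, bounded on bounded sets, and lower semi-continuous in $y$.
Let $W\subset C([t,0])$ be a non-empty compact set of paths with a common Lipschitz constant.
We call $W$ \emph{$g$-stable from $s_0$} if the following holds for all $\bw\in W$, $s\in[s_0,0]$, and $p\in\R^n$.
There is $\by\in W$, equal to $\bw$ on $[t,s]$, with
\begin{equation}\label{eq:stable}
\int_s^r\big[g(\tau,\by(\tau),p)-p\cdot\dot\by(\tau)\big]\,d\tau\le0\quad\forall r\in[s,0].
\end{equation}
\end{definition}

By Fatou's lemma, \eqref{eq:stable} is a closed condition on $\by\in W$.
By compactness, the intersection of a chain of $g$-stable sets is therefore $g$-stable.

\begin{lemma}\label{lem:tree}
For each lower semi-continuous $J$ and each $x$, there is a set $W$ of paths starting at $x$ that is $H$-stable from $t$ and satisfies $J\le v(x,t)$ on $W$.
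\end{lemma}

\begin{proof}
Let $(\gamma_k)$ be a minimizing sequence in \eqref{eq:value}.
Let $W$ consist of all uniform limits of sequences $\bx_{x,t}^{\ba_j,\gamma_{k_j}[\ba_j]}$ with $k_j\to\infty$.
This set is non-empty and compact, and its paths share a Lipschitz constant.
Lower semi-continuity gives $J\le v(x,t)$ on $W$.

Fix $s$, $p$, and $\bw\in W$ with such an approximating sequence.
Choose $a$ attaining the maximum in $H(\bw(s),p)$, and change each $\ba_j$ to the constant $a$ after time $s$.
The new trajectories $\bx_j$ are unchanged on $[t,s]$.
For a.e.\ $r>s$ they satisfy
\[
p\cdot\dot\bx_j(r)\ge H(\bw(s),p)-L|p|\,|\bx_j(r)-\bw(s)|,
\]
where $L$ is a Lipschitz constant of $f$ on a ball containing all trajectories from $x$.
A limit point $\by$ of $(\bx_j)$ lies in $W$ and equals $\bw$ on $[t,s]$.
For this $\by$, the integral in \eqref{eq:stable} with $g=H$ is at most $C(r-s)^2$, with $C$ independent of $\bw$ and $s$.

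Repeat this at the successive nodes of a partition of $[s,0]$ with mesh $\eta$.
The integral is then at most $C|t|\eta$ for all $r$.
Let $\eta\to0$ and use compactness of $W$.
\end{proof}

In the next two lemmas, $H'(x,p)$ is a continuous function and $W$ is a set of paths starting at $x$ that is $H'$-stable from $t$.
We assume (L) with $H'$ in place of $H$, and we denote the family of certificates by $\Phi$.

\begin{lemma}[Exact continuation]\label{lem:continuation}
For all $\bw_0\in W$, $s_0\in[t,0]$, and $\ba\in\mathfrak A(t)$, there is $\bw^*\in W$ that equals $\bw_0$ on $[t,s_0]$ and satisfies $\dot\bw^*\in V(\bw^*,\ba)$ a.e.\ on $[s_0,0]$.
\end{lemma}

\begin{proof}
We may assume that $s_0<0$ and that $\ba$ is Borel.
Put $g(r,y,p)=\Phi(y,\ba(r),p)$, and let $Q$ be a closed ball containing all values of paths in $W$.
By Lemma \ref{lem:decrease}, there is $\Lambda$ such that $g$ is $\Lambda$-Lipschitz in $p$, and $|g|\le\Lambda|p|$, for $y\in Q$.

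\emph{Step 1: choice of $\bw^*$.}
Since $g\le H'$, the paths of $W$ that equal $\bw_0$ on $[t,s_0]$ form a set that is $g$-stable from $s_0$.
By Zorn's lemma, it contains a minimal such set $W_*$.

The map $\bw\mapsto\|\dot\bw\|_{L^2}$ is finite and lower semi-continuous on the compact metric space $W_*$.
By Baire's theorem it has a point of continuity $\bw^*$.
Let $\bz$ be a bounded Borel version of $\dot\bw^*$.
If $\bw_j\to\bw^*$ in $W_*$, the derivatives converge weakly in $L^2$ and their norms converge.
Therefore
\begin{equation}\label{eq:strong}
\|\dot\bw_j-\bz\|_{L^2}\to0 .
\end{equation}
Define $\rho(r,y)=\dist\big(\bz(r),V(y,\ba(r))\big)$.
We must show that $\rho(r,\bw^*(r))=0$ for a.e.\ $r\ge s_0$.

\emph{Step 2: regularization.}
For $k\in\mathbb N$ and $y\in Q$, set
\[
g_k(r,y,p)=\min_{y'\in Q}\big[g(r,y',p)+k|y-y'|\big].
\]
These functions increase to $g$ and satisfy $|g_k|\le\Lambda|p|$.
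Each is Lipschitz in $(y,p)$, uniformly in $r$.
Each is Lebesgue measurable in $r$, because its strict sub-level sets in $r$ are projections of Borel sets.

Let $\eta>0$.
Apply Lusin's theorem to $\ba$, $\bz$, and the functions $g_k(\cdot,y,p)$, with $(y,p)$ in a countable dense set.
We obtain a compact $E\subseteq[t,0]$ with $\mu([t,0]\setminus E)<\eta$ such that $\ba$ and $\bz$ are continuous on $E$, and all $g_k$ are continuous on $E\times Q\times\R^n$.
For $r$ restricted to $E$ and $y$ to $Q$, the function $\rho$ is then continuous and $g$ is jointly lower semi-continuous.

\emph{Step 3: two inequalities at once.}
Fix $\bw\in W_*$, $s\in[s_0,0]$, $p$, $k$, and $\varepsilon>0$.
We claim that some $\by\in W_*$, equal to $\bw$ on $[t,s]$, satisfies
\begin{align*}
Y_1(r)&:=\int_s^r\big[g_k(\tau,\by,p)-p\cdot\dot\by\big]\,d\tau\le\varepsilon,\\
Y_2(r)&:=\int_s^r\big[\rho(\tau,\by)-|\dot\by-\bz|\big]\,d\tau\le\varepsilon
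\end{align*}
for all $r\in[s,0]$.

Put $Y=(Y_1^+)^2+(Y_2^+)^2$.
The functions $Y_1$, $Y_2$, and $Y$ are bounded and Lipschitz, with a constant $C_0$ independent of $\by\in W_*$.
It suffices to find, for each $\eta>0$ and the corresponding $E$, a path with
\begin{equation}\label{eq:potential}
Y(r)\le\eta(r-s)+C\mu([s,r]\setminus E)
\end{equation}
for all $r\in[s,0]$, where $C\ge C_0$ does not depend on $\eta$.

Consider the restrictions $\by|_{[t,\sigma]}$, with $\sigma\ge s$ and $\by\in W_*$ equal to $\bw$ on $[t,s]$, for which \eqref{eq:potential} holds on $[s,\sigma]$.
Order them by extension.
Every chain has an upper bound, by compactness of $W_*$ and continuity of $Y$ in time.
Take a maximal element, and suppose that $\sigma<0$.
If $\sigma\notin E$, then \eqref{eq:potential} persists for a short time, because $E$ is closed and $C\ge C_0$.
Hence $\sigma\in E$.

Set $\alpha=Y_1^+(\sigma)$, $\beta=Y_2^+(\sigma)$, and $y=\by(\sigma)$.
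By \eqref{eq:decrease} and homogeneity, there is $q$ with $|q|\le\beta$ and
\begin{equation}\label{eq:tilt}
g(\sigma,y,\alpha p+q)\ge\alpha g(\sigma,y,p)+q\cdot\bz(\sigma)+\beta\rho(\sigma,y).
\end{equation}
Replace $\by$ after $\sigma$ by a continuation in $W_*$ that satisfies \eqref{eq:stable} from time $\sigma$ for the costate $\alpha p+q$.
Write $\Delta_i=Y_i(r)-Y_i(\sigma)$ for $r\ge\sigma$.
Since $\beta|\dot\by-\bz|\ge q\cdot(\dot\by-\bz)$, we obtain
\[
\alpha\Delta_1+\beta\Delta_2\le\int_\sigma^rI(\tau)\,d\tau,
\]
where
\begin{align*}
I(\tau)={}&\alpha g_k(\tau,\by(\tau),p)+\beta\rho(\tau,\by(\tau))\\
&+q\cdot\bz(\tau)-g(\tau,\by(\tau),\alpha p+q).
\end{align*}
We have $|I|\le C_1$, with $C_1$ independent of $\eta$, $\sigma$, and $\by$.
The restriction of $I$ to $E$ is upper semi-continuous, and $I(\sigma)\le0$ by \eqref{eq:tilt} and $g_k\le g$.
So $I\le\eta/4$ at the points of $E$ near $\sigma$.
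For $r$ slightly larger than $\sigma$, it follows that
\begin{align*}
Y(r)-Y(\sigma)&\le2(\alpha\Delta_1+\beta\Delta_2)+\Delta_1^2+\Delta_2^2\\
&\le\eta(r-\sigma)+2C_1\mu([\sigma,r]\setminus E).
\end{align*}
With $C=\max\{C_0,2C_1\}$, this contradicts maximality.
Thus $\sigma=0$, and the claim is proved.

\emph{Step 4: use of minimality.}
For $\bw\in W_*$, let
\[
\mathcal E[\bw]=\max_{r\in[s_0,0]}\int_{s_0}^r\big[\rho(\tau,\bw)-|\dot\bw-\bz|\big]\,d\tau\ge0 .
\]
Let $W'$ be the set of limits of sequences $\bw_j\in W_*$ with $\mathcal E[\bw_j]\to0$.
It is a compact subset of $W_*$, and it is non-empty by Step 3 with $s=s_0$.

We check that $W'$ is $g$-stable from $s_0$.
Fix $s$, $p$, and $\bw\in W'$ with such a sequence $(\bw_j)$.
Apply Step 3 to $\bw_j$, with $k=j$ and $\varepsilon=1/j$, to obtain $\by_j$.
Then $\mathcal E[\by_j]\le\mathcal E[\bw_j]+1/j$.
Hence a limit point $\by$ of $(\by_j)$ lies in $W'$, and it equals $\bw$ on $[t,s]$.
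For $j\ge k$ and $r\in[s,0]$,
\[
\int_s^r\big[g_k(\tau,\by_j,p)-p\cdot\dot\by_j\big]\,d\tau\le1/j .
\]
Letting $j\to\infty$ and then $k\to\infty$ gives \eqref{eq:stable}.

By minimality, $W'=W_*$.
In particular, there are $\bw_j\to\bw^*$ in $W_*$ with $\mathcal E[\bw_j]\to0$.
By \eqref{eq:strong},
\[
\int_{s_0}^0\rho(\tau,\bw_j)\,d\tau\le\mathcal E[\bw_j]+\|\dot\bw_j-\bz\|_{L^1}\to0 .
\]
Since $\rho$ is continuous in $y$, we conclude that $\rho(r,\bw^*(r))=0$ a.e.\ on $[s_0,0]$.
\end{proof}

\begin{lemma}\label{lem:strategy}
There is $\gamma\in\Gamma(t)$ such that $\bx_{x,t}^{\ba,\gamma[\ba]}\in W$ for every $\ba\in\mathfrak A(t)$.
\end{lemma}

\begin{proof}
Well-order $\mathfrak A(t)$.
Suppose that $\gamma$ has been defined on the predecessors of $\ba$, is non-anticipative on them, and produces trajectories in $W$.
Let $s_0$ be the supremum of the times $s$ for which $\ba$ agrees a.e.\ on $[t,s]$ with some predecessor.
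If there is no predecessor, put $s_0=t$.

If $s_0=t$, choose any $\bw_0\in W$.
Otherwise, choose predecessors $\ba_j$ that agree a.e.\ with $\ba$ on $[t,s_j]$, where $s_j\uparrow s_0$.
The restrictions of $\gamma[\ba_j]$ to $[t,s_j]$ are a.e.\ consistent, so they define a signal $\bb$ on $[t,s_0]$.
Let $\bw_0\in W$ be a limit point of the trajectories $\bx_{x,t}^{\ba_j,\gamma[\ba_j]}$.
On $[t,s_0]$, it is the trajectory generated by $(\ba,\bb)$.

In either case, Lemma \ref{lem:continuation} and Filippov's lemma give a signal $\bb$ on all of $[t,0]$, extending the part already defined, with $\bx_{x,t}^{\ba,\bb}\in W$.
Set $\gamma[\ba]=\bb$.

Suppose that a predecessor $\ba'$ agrees a.e.\ with $\ba$ on $[t,s]$, where $s>t$.
Then $s\le s_0$, and $\gamma[\ba']=\gamma[\ba_j]=\bb$ a.e.\ on $[t,\min\{s,s_j\}]$ for every $j$.
Hence $\gamma[\ba']=\gamma[\ba]$ a.e.\ on $[t,s]$, and the transfinite recursion continues.
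\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Lemmas \ref{lem:tree} and \ref{lem:strategy}, with $H'=H$, give a strategy all of whose trajectories satisfy $J\le v(x,t)$.
It attains the infimum in \eqref{eq:value}, so $v(x,t)\le0$ implies $x\in\mathcal G(t)$.
The converse implication is immediate from the definitions.
\end{proof}

\subsection{Necessity}

Suppose that $(V(x_0,a_0),H(x_0,\cdot))$ has no certificate.
By Lemma \ref{lem:ops}(ii), we can fix $\delta>0$ such that the pair
\[
V:=V(x_0,a_0)+2\delta\ball,\qquad h(p):=H(x_0,p)+2\delta|p|
\]
has none either.

We work in a frozen, convexified model on the time interval $[0,1]$.
The controller's action is $c=(a,e)\in\cA\times\ball$, and the available velocities are
\[
K(c)=\co V(x_0,a)+2\delta e .
\]
Then $h(p)=\max_c\min_{u\in K(c)}p\cdot u$.
Let $\Lambda=\max|f(x_0,\cdot,\cdot)|+2\delta$, and let $X$ be the compact space of $\Lambda$-Lipschitz paths on $[0,1]$ that start at $0$.

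Adapting a term from \cite{HMFTH}, a \emph{plan} assigns to each measurable signal $\mathbf c$ a path $\by\in X$ with $\dot\by\in K(\mathbf c)$ a.e.
We require that signals agreeing a.e.\ on $[0,s]$ receive paths agreeing on $[0,s]$.
A closed set $W\subseteq X$ is \emph{enforceable} if it contains the range of a plan.
We use three facts.

\begin{itemize}
\item[(E1)] Each set $\{\by\in X\mid p\cdot\by(1)\le h(p)\}$ is enforceable. To see this, use a Borel selection of the minimizers of $p\cdot u$ over $K(c)$.
\item[(E2)] A decreasing intersection of enforceable sets is enforceable. Indeed, $K$ has convex compact values, so the paths admissible for a given signal form a compact set. Plans form a closed subset of the product of these sets, which is compact by Tychonoff's theorem. The plans with range in a given closed set again form a compact set. This is the argument of \cite{Varaiya,HMFTH}.
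\item[(E3)] Plans can be rescaled in time and space by a common factor. They can also be restarted finitely many times, at fixed times or at first hitting times of a level by a continuous function of the past path. The new plan may depend on that past, and it is fed the shifted signal, extended by a constant. These operations preserve non-anticipativity.
\end{itemize}

Let $S=\{\by\in X\mid\dot\by\in V\text{ a.e.}\}$.

\begin{lemma}\label{lem:avoid}
Some enforceable set is disjoint from $S$.
\end{lemma}

\begin{proof}
Suppose not, and define
\[
\Phi(p)=\inf_{W\text{ enforceable}}\ \sup_{\by\in W\cap S}p\cdot\by(1).
\]
This function is finite, $\Lambda$-Lipschitz, and positively homogeneous, and $\Phi\le h$ by (E1).
It is not a certificate, so there are $p$ and $z\in D^+\Phi(p)$ with $d:=\dist(z,V)>0$.
After replacing $p$ by a large multiple and using homogeneity, we have
\[
\Phi(p+q)\le\Phi(p)+q\cdot z+d/4\quad\text{for all }q\in\ball .
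\]
For $q\in\ball$, define the affine function
\[
\ell_q(u)=p\cdot u+q\cdot(u-z)-\Phi(p)-d/2 .
\]
By the definition of $\Phi(p+q)$, there is an enforceable $W$ with $\ell_q(\by(1))\le-d/8$ on $W\cap S$.
By compactness, there are finitely many closed sets $Q_j$ covering $\ball$, and enforceable sets $W^j$, such that
\begin{equation}\label{eq:cover}
\ell_q(\by(1))\le0\quad\text{for all }q\in Q_j,\ \by\in W^j\cap S .
\end{equation}

Define the \emph{excess} of a path $\by\in X$ by
\[
\omega_\by(s)=\max_{0\le r\le r'\le s}\ \max_{q\in\ball}\int_r^{r'}\ell_q(\dot\by(\tau))\,d\tau .
\]
Because $\ell_q$ is affine, $\omega$ is continuous in $(\by,s)$.
It vanishes at $s=0$, is non-decreasing in $s$, and depends only on $\by|_{[0,s]}$.
Splitting the integral shows that the excess of a concatenation is at most the sum of the excesses of its two pieces.

\emph{Step 1: small excess.}
We claim that for each $\varepsilon>0$ there is an enforceable $W$ with the following property.
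If $\by\in W$ and $\dot\by\in V$ a.e.\ on $[0,s]$, then $\omega_\by(s)\le\varepsilon$.

Fix $N\in\mathbb N$.
For $\by\in X$ and $0\le i<N$, define the rescaled block $\by_i\in X$ and its endpoint by
\[
\by_i(r)=N\big[\by(\tfrac{i+r}N)-\by(\tfrac iN)\big],\qquad u_i=\by_i(1).
\]
Let $\Pi$ be the projection onto $\ball$, and put
\[
q_0=0,\qquad q_{i+1}=\Pi\big(q_i+N^{-1/2}(u_i-z)\big).
\]
Let $W$ be the set of $\by$ such that, for each $i$, some $j$ satisfies both $q_i\in Q_j$ and $\by_i\in W^j$.
Each $q_i$ is a continuous function of $\by|_{[0,i/N]}$.
So $W$ is closed, and it is enforceable by (E3).

Let $\by\in W$ have $\dot\by\in V$ a.e.\ on $[0,s]$.
By \eqref{eq:cover}, $\ell_{q_i}(u_i)\le0$ for every block contained in $[0,s]$.
For any $q\in\ball$,
\begin{align*}
|q_{i+1}-q|^2\le{}&|q_i-q|^2-2N^{-1/2}(q-q_i)\cdot(u_i-z)\\
&+N^{-1}(\Lambda+|z|)^2 .
\end{align*}
Summing over any consecutive blocks in $[0,s]$ gives
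\begin{align*}
\sum_i\ell_q(u_i)&\le\sum_i(q-q_i)\cdot(u_i-z)\\
&\le\tfrac12\sqrt N\big(4+(\Lambda+|z|)^2\big).
\end{align*}
The integral of $\ell_q(\dot\by)$ over block $i$ equals $\ell_q(u_i)/N$.
An interval $[r,r']$ meets at most two further blocks, and these contribute $O(1/N)$.
Thus $\omega_\by(s)=O(N^{-1/2})$, uniformly in $\by$ and $s$, which proves the claim.

\emph{Step 2: zero excess.}
For $k\ge1$, let $W_k$ be given by Step 1 with $\varepsilon=2^{-k-1}$.
Let $Z_k$ be the set of $\by\in X$ for which there are $0\le\sigma\le\sigma'\le1$ and $\bw\in W_k$ with
\begin{gather*}
\by(\sigma+r)-\by(\sigma)=\bw(r)\quad\text{for }0\le r\le\sigma'-\sigma,\\
\omega_\bw(\sigma'-\sigma)\ge2^{-k}.
\end{gather*}
The set $Z_k$ is the projection of a compact set, so it is closed.
It is disjoint from $S$ by the choice of $W_k$.
Define the closed set
\[
C_k=Z_k\cup\{\by\in X\mid\omega_\by(1)\le2^{1-k}\}.
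\]

We show that $C_1\cap\dots\cap C_m$ is enforceable.
Begin with any plan.
For $k=m,m-1,\dots,1$, restart with a plan enforcing $W_k$ at the first time $\sigma_k$, if any, at which the excess of the whole path reaches $2^{-k}$.
Suppose that the resulting path has $\omega_\by(1)>2^{1-k}$, and let $\sigma'$ be the first time its excess reaches $2^{1-k}$.
The plan for $W_k$ is in force on $[\sigma_k,\sigma']$, and this piece of the path has excess at least $2^{1-k}-2^{-k}=2^{-k}$.
So $\by\in Z_k$, as required.

By (E2), $W_\infty=\bigcap_kC_k$ is enforceable.
Every $\by\in W_\infty\cap S$ has $\omega_\by(1)=0$.
Differentiating the integrals gives $\max_{q\in\ball}\ell_q(\dot\by)\le0$ a.e., that is,
\[
p\cdot\dot\by+|\dot\by-z|\le\Phi(p)+d/2\quad\text{a.e.}
\]
But $|\dot\by-z|\ge d$ a.e., since $\by\in S$.
Thus $p\cdot\by(1)\le\Phi(p)-d/2$ throughout $W_\infty\cap S$, which contradicts the definition of $\Phi(p)$.
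\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $W$ be given by Lemma \ref{lem:avoid}, and let $\theta$ be a plan enforcing it.
Choose $T\in(0,|t|]$ so small that all trajectories of $f^{+\delta}$ and $f^{-\delta}$ from $x_0$ satisfy
\[
|f(\bx(s),a,b)-f(x_0,a,b)|\le\delta
\]
for all $s\in[t,t+T]$, $a\in\cA$, and $b\in\cB$.
For $\bx\in C([t,0])$, put $\bar\bx(r)=[\bx(t+Tr)-x_0]/T$ for $r\in[0,1]$, and define
\[
J[\bx]=\min\{1,\,T\dist(\bar\bx,W)\}.
\]
This payoff is $1$-Lipschitz.
Under the constant control $a_0$, every trajectory of $f^{-\delta}$ from $x_0$ has $\dot{\bar\bx}\in V$ a.e.
Hence $\bar\bx\notin W$ and $J[\bx]>0$.

Since $0\le v\le v^{+\delta}$, it remains to prove that $v^{+\delta}(x_0,t)=0$.
In rescaled time, trajectories of $f^{+\delta}$ satisfy $|\dot{\bar\bx}-f(x_0,\ba,\bb)|\le2\delta$ a.e.
The disturbance runs the model path $\by=\theta[(\ba,\mathbf e)]$, choosing the fictitious input $\mathbf e$ itself, and follows $\by$ by extremal shift.

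Fix $N$, and put $\xi_i=\bar\bx(i/N)-\by(i/N)$.
On $[i/N,(i+1)/N)$, let $\mathbf e=\xi_i/|\xi_i|$, or $\mathbf e=0$ if $\xi_i=0$.
On the same interval, let $\bb(r)$ minimize $\xi_i\cdot f(x_0,\ba(r),b)$, using a selection that is Borel in $\ba(r)$.
After the original time $t+T$, keep $\bb$ at a fixed value.
Because $\theta$ is non-anticipative, this recursion is well defined and gives a non-anticipative strategy.
Almost everywhere on the $i$th interval,
\[
\xi_i\cdot\dot{\bar\bx}\le\min_{u\in V(x_0,\ba)}\xi_i\cdot u+2\delta|\xi_i|\le\xi_i\cdot\dot\by .
\]
Hence $|\xi_{i+1}|^2\le|\xi_i|^2+4\Lambda^2/N^2$, and therefore
\[
\|\bar\bx-\by\|_\infty\le2\Lambda(N^{-1/2}+N^{-1})
\]
for every signal of the controller.
Since $\by\in W$ and $N$ is arbitrary, $v^{+\delta}(x_0,t)=0$.
\end{proof}

\subsection{The exact criteria}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(i) Here $V(x,a)=f_0(x)+M(x)\varphi(a,\cB)$ and $H(x,p)=p\cdot f_0(x)+h(M(x)^\top p)$.

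Suppose the level set property holds.
By Theorem \ref{thm:main}(ii), each pair $(V(x_0,a),H(x_0,\cdot))$ has a certificate $\Phi$.
Let $P$ be a left inverse of $M(x_0)$.
By Lemma \ref{lem:ops}(iii), the function $\lambda\mapsto\Phi(P^\top\lambda)-\lambda\cdot Pf_0(x_0)$ is a certificate for $(\varphi(a,\cB),h)$.

Conversely, suppose that each $(\varphi(a,\cB),h)$ has a certificate.
Let $\Phi_a$ be the largest one, which exists by Lemma \ref{lem:ops}(i).
By Lemma \ref{lem:ops}(ii), the map $(a,\lambda)\mapsto\Phi_a(\lambda)$ is upper semi-continuous, and hence Borel.
Then
\[
\Phi(x,a,p)=p\cdot f_0(x)+\Phi_a(M(x)^\top p)
\]
is Borel and continuous in $x$, and it consists of certificates by Lemma \ref{lem:ops}(iii).
So (L) holds, and Theorem \ref{thm:main}(i) applies.

(ii) If (P) fails, Theorem \ref{thm:main}(ii) gives a violation of \eqref{eq:margin}.

Suppose (P) holds, and fix $\delta>0$.
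By continuity, a certificate at one point of $\R^n\times\cA$ is also a certificate for
\begin{equation}\label{eq:fat}
\big(V(x,a)+\delta\ball,\ H(x,\cdot)+\delta|\cdot|\big)
\end{equation}
at all nearby $(x,a)$.
So there are a locally finite open cover $(O_i)$ of $\R^n\times\cA$ and functions $\Phi_i$ that are certificates for \eqref{eq:fat} throughout $O_i$.
The function
\[
\Phi(x,a,p)=\max\{\Phi_i(p)\mid(x,a)\in O_i\}
\]
is jointly lower semi-continuous.
By Lemma \ref{lem:ops}(i), each $\Phi(x,a,\cdot)$ is a certificate for \eqref{eq:fat}.

The first entry of \eqref{eq:fat} is the velocity set of $f^{-\delta}$, and the second is the Hamiltonian of $f^{+\delta}$, which we call $H'$.
Lemma \ref{lem:tree}, applied to $f^{+\delta}$, gives an $H'$-stable set $W$ on which $J\le v^{+\delta}(x,t)$.
Lemma \ref{lem:strategy}, applied to $f^{-\delta}$, gives a strategy whose trajectories all lie in $W$.
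This proves \eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) If $\cB$ is convex, apply Remark \ref{rem:convex} and Theorem \ref{thm:main}(i).
Conversely, suppose the level set property holds.
Theorem \ref{thm:exact}(i), with $\varphi(a,b)=(a,b)$, gives a certificate $\Phi$ for $(\{a\}\times\cB,h)$.
By Lemma \ref{lem:ops}(iii), $\Psi(\lambda)=\Phi(0,\lambda)$ is subordinate to $\cB$.
Also $\Psi(0)=0$ and $\Psi(\lambda)\le\min_{b\in\cB}\lambda\cdot b$.
Therefore $\co\cB\subseteq D^+\Psi(0)\subseteq\cB$.

(ii) Fix $x$ and $a$, and let $\Phi$ be a certificate for $(V(x,a),H(x,\cdot))$, which exists by Theorem \ref{thm:main}(ii).
By Lemma \ref{lem:ops}(iii), the restriction $\psi$ of $\Phi$ to any line is subordinate to a finite set.
If $\psi$ were not convex, its chords over some adjacent intervals $[s_1,s_2]$ and $[s_2,s_3]$ would have slopes $m_1>m_2$.
For every $m\in(m_2,m_1)$, the function $\psi(s)-ms$ would have an interior maximum on $[s_1,s_3]$.
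This would give infinitely many supergradients, so $\Phi$ is convex.

Let $u_a$ be the gradient of $\Phi$ at some point of differentiability.
Then $u_a\in V(x,a)$, and convexity and homogeneity give $p\cdot u_a\le\Phi(p)\le H(x,p)$ for all $p$.
The definition of $H$ gives $H(x,p)\le\sup_ap\cdot u_a$.
Hence $H(x,p)=\sup_ap\cdot u_a$, which is convex in $p$.
\end{proof}

\end{document}
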